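# A Stationary Autoregressive Quadrature Rule for Normal Probabilities of Polyhedra and for the GLMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate normal probabilities and the marginal likelihood of a generalized linear mixed model (GLMM) are Gaussian integrals of high dimension. Product quadrature needs exponentially many nodes for them, while Monte Carlo gives only a probabilistic error bound. We construct an explicit equal-weight rule, stationary autoregressive quadrature (SAQ), with at most $q^4\exp\{C\log^{14}(n/\varepsilon)\}$ nodes in $\mathbb R^q$. It gives the standard normal probability of every intersection of $n$ half-spaces with absolute error at most $\varepsilon$. The earlier explicit rules known to us need a number of nodes exponential in a power of $n$, $q$ or $1/\varepsilon$.

It follows that normal rectangle probabilities, with any covariance matrix, can be computed to inverse polynomial absolute error in deterministic quasi-polynomial time. For a GLMM whose response probabilities are unimodal in the linear predictor, one set of nodes achieves absolute error $\varepsilon$ for all designs and parameter values at once. For smooth log-concave responses we also obtain relative error and an error bound for maximum likelihood. These remain quasi-polynomial when an effective dimension of the random effects is polylogarithmic. The proof rests on a new bound for the Gaussian boundary of a polyhedron relative to its probability. The constants are too large for practical use.

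# Chapter 1. Introduction

Many statistical computations integrate a normal vector that enters the integrand only through a list of linear combinations. Three examples follow.

- **Mixed models.** In a GLMM, each response depends on the random effects through one linear predictor. Binary responses with large variance components make the integrand nearly discontinuous.
- **Discrete choice.** In a multinomial probit model, an alternative is chosen when its normal utility exceeds all the others. The number of alternatives may be large and their correlations arbitrary.
- **Simultaneous inference and portfolio loss.** The distribution of the largest of many correlated normal statistics is a rectangle probability. So is the probability of a given pattern of defaults under a normal factor model.

Let $\gamma$ be the standard normal distribution on $\mathbb R^q$, with density $\phi$. After standardizing, each example has the form

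$$
L=\int \prod_{i=1}^n p_i(\mu_i+z_i^Tx)\,d\gamma(x). \tag{1.1}
$$

In a GLMM with random effect covariance $D$, we have $\mu_i=X_i^T\beta$ and $z_i=D^{1/2}Z_i$, and $p_i$ is the conditional probability of the $i$th response. When the $p_i$ are indicators of half-lines, (1.1) is the probability of a polyhedron

$$
K=\{x: z_i^Tx\le b_i,\ i=1,\dots,n\}. \tag{1.2}
$$

Chang (2007) sought the exact maximum likelihood estimate of a GLMM together with an error bound. Fixed quadrature was set aside there because its cost explodes with the dimension and its error is hard to assess. The alternative developed was a stationary autoregression driven by random directions, whose error bound is statistical.

We show that a stationary autoregression also produces a fixed rule with neither defect, in the sense of absolute error. For $0<\varepsilon\le 1/2$ we construct nodes $x_1,\dots,x_N$ such that

$$
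\sup_K\Big|\frac1N\sum_{a=1}^N 1_K(x_a)-\gamma(K)\Big|\le\varepsilon,
\qquad N\le q^4\exp\{C\log^{14}(n/\varepsilon)\}. \tag{1.3}
$$

The supremum is over all polyhedra (1.2), with no condition on the $z_i$ or $b_i$. Throughout, $C$ denotes an absolute constant. The nodes depend only on $n$, $q$ and $\varepsilon$.

Chapter 2 reviews earlier work. Chapter 3 defines the rule and proves (1.3), which is Theorem 5. Chapter 4 returns to the examples and explains when relative error is available. Chapter 5 lists what remains open. Two appendices hold the routine estimates.

# Chapter 2. A Review of Gaussian Integration

## 2.1 Quadrature and Monte Carlo

Product Gauss–Hermite rules, including the adaptive version of Pinheiro and Bates (1995), have exponentially many nodes. The methods of Genz (1992) and Genz and Monahan (1998) avoid this by randomization.

By the theory of Vapnik and Chervonenkis (1971), $O(nq\log(2n)/\varepsilon^2)$ independent normal nodes achieve the accuracy in (1.3) with high probability. This proves that good rules exist, but it does not identify one.

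Gamarnik and Smedira (2024) and Barvinok (2026) give deterministic quasi-polynomial algorithms with relative error for certain integrals of products. Their factors must interact weakly, so indicators of general half-spaces are not covered.

## 2.2 Pseudorandom Generators

An explicit rule satisfying the inequality in (1.3) is called a pseudorandom generator for polytopes, and $\log N$ is its seed length. The main earlier bounds are as follows.

- Gopalan, O'Donnell, Wu and Zuckerman (2010) obtain a seed length that is polylogarithmic in $1/\varepsilon$ but at least linear in $n$.
- Harsha, Klivans and Meka (2012) obtain $\mathrm{poly}(\log n,1/\varepsilon)\log q$.
- Chattopadhyay, De and Servedio (2019) improve this to $O(\log q)+\mathrm{poly}(\log n,1/\varepsilon)$.
- O'Donnell, Servedio and Tan (2022) obtain $\mathrm{poly}(\log n,1/\varepsilon)\log q$ on the discrete cube.

For $q=n$ and $\varepsilon=1/n$, all these seed lengths are at least of order $n$. Ours is $O(\log^{14}n)$.

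The form of our rule is not new. A geometrically weighted sum of vectors with limited independence was used by Kane (2015) for a single quadratic inequality. The final reduction of dimension follows Chattopadhyay, De and Servedio (2019). Our contribution is the analysis for many linear inequalities.

## 2.3 Gaussian Surface Area

Nazarov's inequality bounds the Gaussian surface area of (1.2) by $O(\sqrt{\log 2n})$; see Nazarov (2003) and Klivans, O'Donnell and Servedio (2008). It controls the first derivative of $y\mapsto\gamma(K-y)$. Bentkus (1990) bounds derivatives of all orders for boxes with independent coordinates. Fang, Koike, Liu and Zhao (2023) treat low orders for correlated coordinates by the divergence theorem, under nondegeneracy conditions on small sets of coordinates.

We need high orders with no such conditions. Theorem 1 supplies the missing estimate. Its shape was suggested by the satisfiability coding lemma of Paturi, Pudlák and Zane (1999). Its proof uses the Jacobian of a monotone map, as in Talagrand (1996).

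# Chapter 3. Stationary Autoregressive Quadrature

We write $\gamma$ for the standard normal distribution on whichever Euclidean space is in use. On a hyperplane, $\sigma$ denotes surface measure weighted by $\phi$. For $S\subseteq\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto $\mathrm{span}\{z_i:i\in S\}$, and let $P_S^\perp=I-P_S$. Define

$$
\|v\|_r=\max_{|S|\le r}|P_Sv|.
$$

A typical normal vector has length $\sqrt q$, but $\|v\|_r$ is only of order $\sqrt{r\log 2n}$.

## 3.1 Motivating Example

Let $\rho=(1+s^2)^{-1/2}$. The recursion $X\mapsto\rho(X+sV)$ preserves $\gamma$ when $V$ is standard normal. Suppose instead that $V$ has only the normal moments of low order. The probability of $K$ is still nearly preserved if a short Taylor polynomial approximates $t\mapsto\gamma(K-tV)$. We therefore want derivative bounds in terms of $\|V\|_r$ rather than $|V|$.

One derivative gives a sum over the facets of $K$, which Nazarov's inequality controls. A second derivative gives a sum over the facets of the facets, and this can be large. Take a regular $n$-gon inscribed in the unit circle. Its perimeter is bounded, but the normal density summed over its vertices is of order $n$. Each edge is short, and the contributions of its two ends almost cancel.

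The remedy is to avoid integrating by parts along thin directions. We will show that a polyhedron has few such directions, and that its boundary is small in all the others.

## 3.2 The SAQ Rule

Fix an integer $k\ge2$ with $e^k\ge q$. Let $M$ be the smallest prime that is at least $e^{2k}$, and set

$$
s=10^{-5}k^{-4},\qquad \rho=(1+s^2)^{-1/2},\qquad T=4k/s^2,\qquad d=6k^4 .
$$

Let $Q$ be a polynomial of degree less than $d$ over the integers modulo $M$, with values in $\{0,\dots,M-1\}$. Writing $\Phi$ for the normal distribution function, define the direction $\Delta(Q)\in\mathbb R^q$ by

$$
\Delta(Q)_l=\Phi^{-1}\Big(\frac{Q(l)+1/2}{M}\Big),\qquad l=1,\dots,q .
$$

For each sequence $Q_1,\dots,Q_T$ of such polynomials, run

$$
X_0=0,\qquad X_t=\rho\{X_{t-1}+s\Delta(Q_t)\}. \tag{3.1}
$$

The SAQ rule of order $k$ gives equal weight to the $M^{dT}$ values of $X_T$, counted with multiplicity. Since $\log M\le3k$, there are at most $\exp(10^{12}k^{14})$ nodes. Averaging over them is the same as taking the $Q_t$ independent and uniform.

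## 3.3 The Boundary of a Polyhedron

In this section $K$ has at most $n$ inequalities and $\gamma(K)>0$. We discard redundant inequalities and scale the others so that $|z_i|=1$. Each then defines a facet $F_i$. Let $E_K$ denote expectation under $\gamma$ conditioned on $K$, and put

$$
\ell=\log\frac1{\gamma(K)},\qquad \bar x=E_Kx,\qquad g_i(x)=b_i-z_i^Tx,\qquad \bar g_i=g_i(\bar x)>0 .
$$

Jensen's inequality gives, for every $f$ integrable on $K$,

$$
E_Kf\le \ell+\log\int e^f\,d\gamma . \tag{3.2}
$$

Taking $f(x)=\bar x^Tx$ shows that $|\bar x|^2\le2\ell$. We first locate the thin directions.

**Proposition 1.** *There is a set $S$ with $|S|\le\ell$ such that $|P_S^\perp z_i|\le3\bar g_i$ for every $i$.*

*Proof.* Start with $S$ empty. While some $i$ violates the inequality, add it to $S$. The selected normals are linearly independent. By Gram–Schmidt, the square root of their Gram determinant is at least $\prod_{i\in S}3\bar g_i$. Under $\gamma$, the density of $(g_i(x))_{i\in S}$ is therefore at most $\prod_{i\in S}(3\sqrt{2\pi}\,\bar g_i)^{-1}$.

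Let $f=-\sum_{i\in S}g_i/\bar g_i$ where all these $g_i$ are nonnegative, and let $f=-\infty$ elsewhere. Then $E_Kf=-|S|$ and

$$
\int e^fd\gamma\le(3\sqrt{2\pi})^{-|S|}\le e^{-2|S|}.
$$

So (3.2) gives $|S|\le\ell$. $\square$

**Theorem 1.** *For every polyhedron $K$ with at most $n$ facets and $\gamma(K)>0$,*

$$
\sum_i\bar g_i\,\sigma(F_i)\le200\,(1+\ell)\log(2n)\,\gamma(K).
$$

*Proof.* Let $\alpha=1/(50\log 2n)$, so that $\alpha\le1/34$. Shrink $K$ toward its mean:

$$
K'=\bar x+(1-\alpha)(K-\bar x)=\{x:g_i(x)\ge\alpha\bar g_i\text{ for all }i\}.
$$

Let $\pi(x)$ be the point of $K'$ nearest to $x$, and let $w(x)=x-\pi(x)$. The field $w$ is Lipschitz, and it is the gradient of the convex function $\mathrm{dist}(x,K')^2/2$.

The field is also piecewise affine. On the set where $\pi(x)$ lies in the relative interior of a given face, $\pi$ is the orthogonal projection onto the affine hull of that face. Let $B=B(x)$ index a basis chosen from the normals that are tight on the face. Then $w(x)$ lies in the range of $P_B$, and the Jacobian matrix of $w$ is $P_B$ almost everywhere.

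For $x\in K$, the point $x-\alpha(x-\bar x)$ belongs to $K'$. The characterization of the nearest point gives $w^T\{w-\alpha(x-\bar x)\}\le0$, and hence $|w|\le\alpha|P_B(x-\bar x)|$. With $U=(|P_Bx|+|\bar x|)^2$, it follows that

$$
|x^Tw|\le\alpha U,\qquad |w|^2\le\alpha^2U\qquad\text{on }K. \tag{3.3}
$$

Next we bound $E_KU$. Apply (3.2) to $f=|P_Bx|^2/4-|B|\log2n$. Summing over all possible values of $B$ gives

$$
\int e^fd\gamma\le\sum_{j\ge0}\frac{n^j}{j!}\,2^{j/2}(2n)^{-j}\le e .
$$

Thus $E_K|P_Bx|^2\le4\log(2n)E_K|B|+4(1+\ell)$. Together with $|\bar x|^2\le2\ell$, this yields

$$
\alpha E_KU\le\alpha\{8\log(2n)E_K|B|+12(1+\ell)\}\le0.16\,E_K|B|+0.36\,(1+\ell). \tag{3.4}
$$

Now we bound $E_K|B|$. The map $x\mapsto x+w(x)$ is injective, being the gradient of a strictly convex function. Its Jacobian determinant is $2^{|B|}$. Therefore

$$
1\ge\int_K2^{|B|}\phi(x+w)\,dx=\gamma(K)\,E_K\exp\{|B|\log2-x^Tw-|w|^2/2\}.
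$$

By Jensen's inequality and (3.3),

$$
\ell\ge0.69\,E_K|B|-1.02\,\alpha E_KU .
$$

Substituting (3.4) gives $E_K|B|\le3(1+\ell)$. Then (3.4) gives $\alpha E_KU\le1+\ell$.

Finally, on $F_i$ we have $z_i^Tw=g_i(\pi(x))\ge\alpha\bar g_i$. The divergence theorem for the field $w\phi$ gives

$$
\alpha\sum_i\bar g_i\sigma(F_i)\le\sum_i\int_{F_i}z_i^Tw\,d\sigma=\gamma(K)\,E_K(|B|-x^Tw)\le4(1+\ell)\gamma(K).
$$

Dividing by $\alpha$ completes the proof. $\square$

Proposition 1 and Theorem 1 together give a set $S$ with

$$
|S|\le\ell,\qquad \sum_i|P_S^\perp z_i|\,\sigma(F_i)\le600\,(1+\ell)\log(2n)\,\gamma(K). \tag{3.5}
$$

The factor $\gamma(K)$ on the right is what allows this estimate to be iterated.

**Remark 1.** By the divergence theorem for $(x-\bar x)\phi$, Theorem 1 is equivalent to

$$
q-\mathrm{tr}\,\mathrm{Cov}(x\mid x\in K)\le200(1+\ell)\log 2n .
$$

It limits the total variance that truncation to a polyhedron can remove, whatever the dimension.

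## 3.4 The Smoothness of Polyhedral Probabilities

**Theorem 2.** *Let $K$ be any polyhedron (1.2), and let $k\ge\max(2,\log2n)$ be an integer. Put $R(v)=\max(\|v\|_{3k^3},\,e^{-k}|v|)$. Then for all vectors $y,v$ and all $0\le j\le k$,*

$$
\Big|\frac{d^j}{dt^j}\gamma(K-y-tv)\Big|\le2\{2000\,k^3R(v)\}^j .
$$

*Proof.* Translation does not change the normals, so we may take $y=0$ and $t=0$. With the Hermite polynomials $h_j(x;v)$ of Appendix A, the derivative is

$$
I_j(K;v)=\int_Kh_j(x;v)\,d\gamma(x).
$$

Put $\Lambda=1800k^3$, $a_j=\Lambda+6jk$ and $\tau_j=e^{k(j-k)}$. We prove by induction on $j\le k$ that

$$
|I_j(K;v)|\le(a_jR)^j\{\gamma(K)+\tau_j\} \tag{3.6}
$$

whenever $\|v\|_{j(2k^2+1)}\le R$ and $|v|\le e^kR$. The statement is made for all polyhedra with at most $n$ inequalities, in all dimensions. It implies the theorem because $a_j\le2000k^3$ and $\tau_j\le1$.

The case $j=0$ is clear, and so is dimension zero. Let $j\ge1$. If $\gamma(K)<e^{-2k^2}$, the Cauchy–Schwarz inequality gives

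$$
|I_j(K;v)|\le\sqrt{j!}\,|v|^je^{-k^2}\le(kR)^j\tau_j,
$$

which suffices.

Otherwise $\ell\le2k^2$. Normalize the inequalities as in Section 3.3; this cannot increase $\|v\|_r$. By (3.5) there is a set $S$ with

$$
|S|\le2k^2,\qquad\sum_i|P_S^\perp z_i|\sigma(F_i)\le\Lambda\gamma(K). \tag{3.7}
$$

Write $v_1=P_Sv$ and $v_2=v-v_1$, so that $|v_1|\le R$. By (A.1),

$$
I_j(K;v)=\sum_{b=0}^j\binom jbJ_b,\qquad J_b=\int_Kh_{j-b}(x;v_1)h_b(x;v_2)\,d\gamma .
$$

Proposition 2 in Appendix A gives $|J_0|\le(3kR)^j\{\gamma(K)+\tau_0\}$.

For $b\ge1$ we integrate by parts along $v_2$. The factor $h_{j-b}(x;v_1)$ is constant in that direction, so

$$
J_b=-\sum_i(z_i^Tv_2)\int_{F_i}h_{j-b}(x;v_1)h_{b-1}(x;v_2)\,d\sigma . \tag{3.8}
$$

Fix $i$, and let $\mathcal E$ be the span of the normals indexed by $S\cup\{i\}$. Split $v_2=v_3+v_4$ with $v_3\in\mathcal E$ and $v_4\in\mathcal E^\perp$. Then

$$
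|v_3|\le R,\qquad |z_i^Tv_2|=|(P_S^\perp z_i)^Tv_3|\le R|P_S^\perp z_i| . \tag{3.9}
$$

A point of the hyperplane containing $F_i$ can be written as $u+x'$, where $u\in\mathcal E$, $z_i^Tu=b_i$ and $x'\in\mathcal E^\perp$. In these coordinates $\sigma$ is the product of the Gaussian surface measure $\sigma_{\mathcal E}$ on that hyperplane of $\mathcal E$ and the normal distribution on $\mathcal E^\perp$. Define the section

$$
K_u=\{x'\in\mathcal E^\perp:u+x'\in K\}.
$$

By (A.1) and Fubini's theorem, the integral in (3.8) equals

$$
\sum_{c=0}^{b-1}\binom{b-1}c\int h_{j-b}(u;v_1)\,h_{b-1-c}(u;v_3)\,I_c(K_u;v_4)\,d\sigma_{\mathcal E}(u). \tag{3.10}
$$

The section $K_u$ has at most $n$ inequalities, whose normals are the projections of the original ones onto $\mathcal E^\perp$. For any index set $S'$, the projection of $v_4$ onto the span of the corresponding new normals has length at most $|P_{S\cup\{i\}\cup S'}v|$. This is at most $R$ when $|S'|\le(j-1)(2k^2+1)$. Also $|v_4|\le|v|$. The induction hypothesis therefore gives

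$$
|I_c(K_u;v_4)|\le(a_{j-1}R)^c\{\gamma(K_u)+\tau_{j-1}\}.
$$

The function in braces lies in $[0,2]$, and its $\sigma_{\mathcal E}$-integral is at most $\sigma(F_i)+\tau_{j-1}$. Apply Proposition 2 to each term of (3.10) and sum over $c$. The absolute value of (3.10) is at most

$$
(3kR)^{j-b}\{(3k+a_{j-1})R\}^{b-1}\{\sigma(F_i)+2\tau_{j-1}\}.
$$

By (3.7), (3.9) and $2n\tau_{j-1}\le\tau_j$,

$$
\sum_i|z_i^Tv_2|\{\sigma(F_i)+2\tau_{j-1}\}\le\Lambda R\{\gamma(K)+\tau_j\}.
$$

Since $\Lambda\le3k+a_{j-1}$, we conclude that for every $0\le b\le j$,

$$
|J_b|\le(3kR)^{j-b}\{(3k+a_{j-1})R\}^b\{\gamma(K)+\tau_j\}.
$$

The binomial theorem and $a_j=a_{j-1}+6k$ now give (3.6). $\square$

## 3.5 The Stationarity of SAQ

For a random vector $Y$, define

$$
\mathrm{disc}(Y)=\sup_K|\Pr(Y\in K)-\gamma(K)|,
$$

where $K$ ranges over the polyhedra (1.2). The next result shows that $\gamma$ is almost stationary in this distance.

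**Theorem 3.** *Let $k\ge\max(2,\log2n,\log q)$, with $s,\rho,d$ as in Section 3.2. Suppose that $V$ has standard normal coordinates, any $d$ of which are independent. If $Y$ is independent of $V$, then*

$$
\mathrm{disc}\{\rho(Y+sV)\}\le\mathrm{disc}(Y)+4e^{-k}.
$$

*Proof.* Fix $K$ and let $f(y)=\gamma(K/\rho-y)$. Conditioning on $V$ gives

$$
|\Pr\{\rho(Y+sV)\in K\}-Ef(sV)|\le\mathrm{disc}(Y).
$$

If $G$ is standard normal, then $Ef(sG)=\gamma(K)$.

Expand $f(sV)$ and $f(sG)$ about zero through degree $k-1$. The two Taylor polynomials have the same expectation, because $k\le d$. By Theorem 2 and Proposition 4 in Appendix B, each remainder has expected absolute value at most

$$
\frac{2s^k}{k!}(2000k^3\cdot6k^2)^k\le2(12000\,e\,s\,k^4)^k\le2e^{-k}.
$$

Adding the two remainders proves the claim. $\square$

## 3.6 The Accuracy of SAQ

The recursion forgets its initial value geometrically, so a normal start can be replaced by zero. From here on, each inequality in (1.2) may be strict or weak.

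**Theorem 4.** *Let $k\ge\max(2,\log2n,\log q)$. For every intersection $K$ of $n$ half-spaces, the SAQ rule of order $k$ satisfies*

$$
|\Pr(X_T\in K)-\gamma(K)|\le8T(n+q)e^{-k/2},\qquad T=4\cdot10^{10}k^9 .
$$

*Proof.* Couple each $\Delta(Q_t)$ with a vector $V_t$ as in Proposition 3 of Appendix B, independently over $t$. Let $Y_0\sim\gamma$ be independent of these, and put $Y_t=\rho(Y_{t-1}+sV_t)$. Theorem 3 gives $\mathrm{disc}(Y_T)\le4Te^{-k}$.

Since $\rho^T\le\exp(-Ts^2/4)=e^{-k}$,

$$
E|Y_T-X_T|\le e^{-k}\sqrt q+2Tqe^{-k}\le3Tqe^{-k}.
$$

With $\eta=e^{-k/2}$, Markov's inequality gives $\Pr(|Y_T-X_T|\ge\eta)\le3Tq\eta$.

Scale the normals to unit length, and let $K^\pm=\{x:z_i^Tx\le b_i\pm\eta\text{ for all }i\}$. Then $\gamma(K^+\setminus K^-)\le n\eta$. When $|Y_T-X_T|<\eta$,

$$
Y_T\in K^-\ \Longrightarrow\ X_T\in K\ \Longrightarrow\ Y_T\in K^+ .
$$

The total error is at most $4Te^{-k}+3Tq\eta+n\eta$, which is within the stated bound. $\square$

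It remains to make the dependence on $q$ polynomial.

**Theorem 5.** *For all $n,q\ge1$ and $0<\varepsilon\le1/2$, there is an explicit equal-weight rule in $\mathbb R^q$ with at most $q^4\exp\{C\log^{14}(n/\varepsilon)\}$ nodes that gives $\gamma(K)$ with absolute error at most $\varepsilon$ for every intersection $K$ of $n$ half-spaces. Each node is computed from its index with polynomially many, in $q$, $n$ and $1/\varepsilon$, arithmetic operations, square roots and evaluations of $\Phi^{-1}$.*

*Proof.* Let $m=\lceil(4n/\varepsilon)^7\rceil$. Let $W$ be an $m\times q$ matrix with entries $\pm m^{-1/2}$, whose signs are uniform and four-wise independent. Such signs are obtained by evaluating a random polynomial of degree at most three over a binary field with fewer than $2mq$ elements, and keeping one bit of each value. There are at most $(2mq)^4$ choices.

Take the SAQ rule in $\mathbb R^m$ with order $k=\lceil C\log(n/\varepsilon)\rceil$. For a large enough $C$, Theorem 4 applies and its error is at most $\varepsilon/2$. Our nodes are the vectors $W^TX_T$. Their number and cost are as stated.

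Scale the $z_i$ to unit length. For fixed $W$, the set $K_W=\{x':W^Tx'\in K\}$ is a polyhedron with normals $Wz_i$. It is enough to prove that

$$
E_W|\gamma(K_W)-\gamma(K)|\le\varepsilon/2 .
$$

Let $\Sigma$ and $\Sigma_W$ be the Gram matrices of $(z_i)$ and $(Wz_i)$. By four-wise independence, each entry of $\Sigma_W-\Sigma$ has mean zero and variance at most $2/m$. Powers and Størmer (1970) showed that $\|A^{1/2}-B^{1/2}\|_F^2$ is at most the trace norm of $A-B$ for positive semidefinite $A,B$. Hence

$$
E_W\|\Sigma_W^{1/2}-\Sigma^{1/2}\|_F^2\le\sqrt n\,E_W\|\Sigma_W-\Sigma\|_F\le n^{3/2}\sqrt{2/m}.
$$

Represent the two vectors of linear forms as $\Sigma^{1/2}G$ and $\Sigma_W^{1/2}G$, with the same standard normal $G\in\mathbb R^n$. They satisfy the same inequalities unless they differ by at least $\eta=\varepsilon/(4n)$, or some coordinate of the first is within $\eta$ of its threshold. Therefore

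$$
E_W|\gamma(K_W)-\gamma(K)|\le n\eta+\eta^{-2}n^{3/2}\sqrt{2/m}\le\varepsilon/2 .\qquad\square
$$

# Chapter 4. Case Studies

## 4.1 Normal Probabilities, Choice and Portfolio Loss

**Corollary 1.** *For any mean and covariance matrix, singular or not, a rectangle probability of an $n$-variate normal vector can be computed deterministically to absolute error $\varepsilon\le1/2$ in $\exp\{C\log^{14}(n/\varepsilon)\}$ operations.*

*Proof.* Factor the covariance matrix, and apply Theorem 5 with $q\le n$ and $2n$ half-spaces. $\square$

This covers the choice probabilities of a multinomial probit model and the distribution of a maximum of normal statistics.

In the portfolio example, each pattern of defaults is a polyhedron. If the loss stays below a given level only when at most $r$ defaults occur, that event is a disjoint union of at most $(n+1)^r$ polyhedra. Using accuracy $\varepsilon/(n+1)^r$ computes its probability to within $\varepsilon$. The cost is quasi-polynomial when $r$ is polylogarithmic in $n$.

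## 4.2 GLMM: Absolute Error

**Condition U:** each $p_i$ takes values in $[0,1]$, and every set $\{t:p_i(t)>c\}$ is an interval, possibly empty or unbounded.

This holds for binomial and Poisson responses with any monotone link, and for ordinal logit and probit responses. It requires no smoothness.

**Corollary 2.** *Under Condition U, the rule of Theorem 5 for $2n$ half-spaces gives (1.1) with absolute error at most $\varepsilon$. The same nodes serve for all responses, designs, fixed effects and covariance matrices.*

*Proof.* We have

$$
\prod_ip_i(\mu_i+z_i^Tx)=\int_{[0,1]^n}\prod_i1\{p_i(\mu_i+z_i^Tx)>c_i\}\,dc .
$$

For each $c$, the integrand is the indicator of an intersection of at most $2n$ half-spaces. Apply Theorem 5 and integrate over $c$. $\square$

## 4.3 GLMM: Relative Error and the MLE

A likelihood is usually tiny, so an absolute bound is not enough for estimation. Centering at the mode removes part of this smallness.

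**Condition C:** $p_i=e^{-\psi_i}$, where $\psi_i$ is convex and differentiable on $\mathbb R$.

Logistic, probit and log-linear Poisson models satisfy this condition. Let $\hat x$ minimize $|x|^2/2+\sum_i\psi_i(\mu_i+z_i^Tx)$. Write $\hat\eta_i=\mu_i+z_i^T\hat x$, and define

$$
L_0=\exp\Big\{-|\hat x|^2/2-\sum_i\psi_i(\hat\eta_i)\Big\},\qquad H=\log(L_0/L).
$$

**Corollary 3.** *Suppose that Condition C holds and $\hat x$ is given. Then $H\ge0$. For any $H_0\ge H$ and $0<\varepsilon\le1/2$, the likelihood is obtained with relative error at most $\varepsilon$ from*

$$
q^4\exp\big[C\{H_0+\log(n/\varepsilon)\}^{14}\big]
$$

*nodes. If the $\psi_i$ are twice differentiable with $\psi_i''\le w_i$, then*

$$
H\le\tfrac12\log\det\Big(I+\sum_iw_iz_iz_i^T\Big). \tag{4.1}
$$

*Proof.* Put $r_i(t)=\psi_i(\hat\eta_i+t)-\psi_i(\hat\eta_i)-t\psi_i'(\hat\eta_i)$. This function is convex and nonnegative. The mode satisfies $\hat x=-\sum_i\psi_i'(\hat\eta_i)z_i$, so translating by $\hat x$ in (1.1) gives

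$$
e^{-H}=\frac L{L_0}=\int\prod_ie^{-r_i(z_i^Tx)}\,d\gamma(x). \tag{4.2}
$$

The factors satisfy Condition U. Hence $H\ge0$, and Corollary 2 with accuracy $\varepsilon e^{-H_0}$ gives the relative error. For (4.1), use $r_i(t)\le w_it^2/2$ in (4.2). $\square$

By (4.1), $H$ acts as an effective dimension. It can be far smaller than $q$ when the random effects are weak or their spectrum decays quickly.

No knowledge of $H$ is needed to report an error bound. If the rule of accuracy $\delta$ returns $A$ for (4.2), then $L$ lies between $L_0(A-\delta)$ and $L_0(A+\delta)$.

**Corollary 4.** *Suppose that the data form $c$ independent clusters, each with at most $n$ responses and $q$ random effects. Assume that every cluster satisfies Condition C and $H\le H_0$ throughout a parameter set $\Theta$. For $0<\varepsilon\le1/2$, let $\hat l(\theta)$ be the log-likelihood obtained from (4.2), using the exact modes and the rule of accuracy $\varepsilon e^{-H_0}/(4c)$.*

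*Then $\hat l$ is within $\varepsilon/2$ of the exact log-likelihood everywhere on $\Theta$. If $\tilde\theta$ maximizes $\hat l$ on $\Theta$, its exact log-likelihood is within $\varepsilon$ of the supremum on $\Theta$. Every exact maximizer on $\Theta$ lies in $\{\theta:\hat l(\theta)\ge\hat l(\tilde\theta)-\varepsilon\}$.*

*Proof.* Each cluster has relative error at most $\varepsilon/(4c)$, and therefore logarithmic error at most $\varepsilon/(2c)$. Summing gives the uniform bound. The other two statements follow by applying it twice. $\square$

Corollary 4 bounds the error of the objective function. It does not bound the cost of maximizing it.

# Chapter 5. Future Work

## 5.1 Properties of SAQ

We have not obtained relative error at quasi-polynomial cost for every polyhedron or every GLMM. In a large crossed design, $H$ can be proportional to the number of random effects, and Corollary 3 is then no better than product quadrature. It is also open whether an explicit rule can match the polynomial number of nodes that random sampling achieves.

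Our sections of a polyhedron use the rotation invariance of $\gamma$. The proof therefore does not apply to the discrete cube.

## 5.2 Implementation Issues

The exponent 14 and the constants have not been optimized, and the rule cannot be enumerated at realistic sizes. Most of the exponent comes from the $T=O(k^9)$ steps of (3.1). A sharper form of Theorem 2 would allow a larger step and shorten the recursion.

# Appendix A. Some Properties of Hermite Polynomials

Define $h_j(x;v)$ by

$$
\exp(t\,v^Tx-t^2|v|^2/2)=\sum_{j\ge0}\frac{t^j}{j!}h_j(x;v).
$$

Equivalently, $h_j\phi=(-\partial_v)^j\phi$. We have $\int h_j^2\,d\gamma=j!|v|^{2j}$. For orthogonal $v$ and $v'$, multiplying generating functions gives

$$
h_j(x;v+v')=\sum_{b=0}^j\binom jbh_{j-b}(x;v)h_b(x;v'). \tag{A.1}
$$

Also $h_j(x;v)=E(v^Tx+\mathrm i|v|G)^j$ for a scalar standard normal $G$. Minkowski's inequality then gives

$$
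|h_j(x;v)|\le(|v^Tx|+\sqrt j\,|v|)^j . \tag{A.2}
$$

**Proposition 2.** *Let $\nu$ be either $\gamma$ or the Gaussian surface measure on a hyperplane. Suppose that $k\ge2$, $a+c\le k$, $|v|,|v'|\le R$ and $0\le f\le2$. Then*

$$
\int|h_a(x;v)h_c(x;v')|\,f\,d\nu\le(3kR)^{a+c}\Big(\int f\,d\nu+e^{-k^2}\Big).
$$

*Proof.* We may assume $R>0$. The identity $e^{u^Tx}\phi(x)=e^{|u|^2/2}\phi(x-u)$ shows that $\int e^{u^Tx}d\nu\le e^{|u|^2/2}$ for either choice of $\nu$. Hence $t(x)=\max(|v^Tx|,|v'^Tx|)/R$ satisfies

$$
\int e^{2kt}\,d\nu\le4e^{2k^2}.
$$

By (A.2), the product of the two polynomials is at most $\{R(t+k)\}^{a+c}$ in absolute value. Where $t\le2k$, this is at most $(3kR)^{a+c}$. Where $t>2k$, it is at most

$$
(3kR)^{a+c}\Big(1+\frac{t-2k}{3k}\Big)^k\le(3kR)^{a+c}e^{2k(t-2k)} .
$$

The second region therefore contributes at most $8e^{-2k^2}(3kR)^{a+c}$. Finally, $8e^{-2k^2}\le e^{-k^2}$. $\square$

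# Appendix B. Moments of the Directions

We use the notation of Section 3.2.

## B.1 Coupling with Normal Coordinates

**Proposition 3.** *For uniform $Q$, the direction $\Delta(Q)$ can be coupled with a vector $V$ having standard normal coordinates, any $d$ of which are independent, so that $E|V-\Delta(Q)|\le2qe^{-k}$.*

*Proof.* By polynomial interpolation, the values $Q(1),\dots,Q(q)$ are uniform and any $d$ of them are independent (Joffe, 1974). Put

$$
V_l=\Phi^{-1}\{(Q(l)+\omega_l)/M\},
$$

where the $\omega_l$ are independent uniform variables on $(0,1)$, independent of $Q$. Then $V$ has the required distribution.

The coordinate $\Delta(Q)_l$ is a nondecreasing function of $V_l$. Its distribution function $F$ is $\Phi$ rounded to the nearest multiple of $1/M$. Hence

$$
|F(t)-\Phi(t)|\le\min\{1/(2M),\Phi(-|t|)\}\le\tfrac12M^{-1/2}e^{-t^2/4}.
$$

For this monotone coupling,

$$
E|V_l-\Delta(Q)_l|=\int|F-\Phi|\,dt\le\sqrt{\pi/M}\le2e^{-k}.
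$$

Summing over $l$ completes the proof. $\square$

## B.2 Projections of a Direction

**Proposition 4.** *Under the assumptions of Theorem 3, the function $R$ of Theorem 2 satisfies $E\,R(V)^k\le(6k^2)^k$. In particular, this holds for a standard normal vector.*

*Proof.* For a projection $P$ of rank $r$, the function $|Pv|^d$ is a polynomial of degree $d$. Its expectation under $V$ therefore equals the normal one, which is at most $(r+d)^{d/2}$.

The number of sets $S$ with $|S|\le3k^3$ is at most $(n+1)^{3k^3}\le e^{3k^4}=e^{d/2}$. Bounding a maximum by a sum and using $q\le e^k$, we obtain

$$
\{E\,R(V)^d\}^{1/d}\le e^{1/2}(3k^3+d)^{1/2}+e^{-k}(q+d)^{1/2}\le5k^2+k^2 .
$$

The claim follows because $k\le d$. $\square$
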